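\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,square,comma]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contrastive Updates Forget the Goal by Power Iteration:\\
A Short Proof of the Exploration Theorem\\ for Single-Goal Contrastive RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastankhah et al.~\citep{bastankhah} explain exploration in Single-Goal
Contrastive Reinforcement Learning (SGCRL) by a theorem about its critic:
embeddings that start with a shared component along the goal lose that component
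under normalized InfoNCE updates. We give a short proof. When the initial noise
vectors are orthogonal, as the original argument takes them to be, an update
rescales three fixed parts of each embedding by $1+\lambda$, $1$ and $1-\lambda$.
The goal lies in the middle part, and all claims of the theorem follow at once,
with no expansion in the learning rate or the batch size. An elementary stability
lemma then carries the result to Gaussian noise, uniformly in time. We also show
that the zeros in the original statement must be read as limits of large
dimension and batch size, which is the sense in which we prove them.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can explore well without being given a reward
for doing so. SGCRL~\citep{liu} always commands one distant goal, and it acquires
useful skills before it first reaches that goal. Bastankhah et
al.~\citep{bastankhah} account for this in two steps. The actor seeks states whose
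embeddings resemble the goal's, and the critic removes the resemblance from states
that were visited without success. The first step is a one-line consequence of an
alignment assumption. The second is their main theorem (Theorem~2
in~\citep{bastankhah}, stated in full as Theorem~3).

Their proof follows four scalar quantities through a joint induction. It expands
the updates to first order in the learning rate, drops terms that are small for
large batches, and ends with two monotonicity arguments, one for alignment and one
for the goal component. It also treats independent Gaussian vectors as exactly
orthogonal. The accumulated effect of these approximations is not estimated.

This paper asks: \textit{what does one update do if nothing is dropped?} From an
orthogonal start, \textbf{the update is exactly a step of power iteration}. Each
embedding splits into three fixed vectors, and training changes only their
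coefficients. This observation (Lemma~\ref{lem:exact}) replaces the whole of the
original argument, and it gives a geometric rate for every batch size $N\ge2$. We
then supply the step that the original argument leaves out:
\textbf{a Gaussian start follows the orthogonal trajectory for all time}. The
proofs use only linear algebra, Taylor's formula and the law of large numbers.

\section{Related Work}

SGCRL is a variant of contrastive RL~\citep{eysenbach}, which trains a critic with
the InfoNCE loss~\citep{oord}. The closest work to ours is~\citep{bastankhah}, and
we know of no other proof of its theorem. We keep two of its observations: by
symmetry the softmax matrix has only two distinct entries, and the goal component
changes only through normalization. The limiting configuration is also known. Lu
and Steinerberger~\citep{lu} and Cho et al.~\citep{cho} show that, in high enough
dimension, losses of this kind are minimized by an aligned regular simplex. Those
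results do not say which rotation of the simplex is reached by gradient descent,
and that is what determines similarity to the goal.

Our methods have precedents. Solving learning dynamics from a structured start is
the approach of Saxe et al.~\citep{saxe}. It has been applied to free embeddings by
Mixon et al.~\citep{mixon} for the square loss and by Garrod et
al.~\citep{garrod} for cross-entropy. Tian~\citep{tian} relates contrastive
learning to principal component analysis. Our stability lemma follows a standard
pattern in optimization, in which a growth condition near the minimizers bounds
the length of the trajectory~\citep{absil,rebjock}. Within it, we use the strong
convexity of cross-entropy modulo constants (see, e.g.,~\citep{hong}) and the
device of comparing a gradient step with a short move toward a
minimizer~\citep{nesterov}. We cite these works for the ideas and prove what we need.

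\section{Preliminaries}\label{sec:prelim}

\paragraph{Goal similarity as a reward.}
The SGCRL critic has embeddings $\phi(s,a)$ and $\psi(s_f)$, and the actor favors
actions with large $\phi(s,a)^\top\psi(g)$, where $g$ is the goal. Suppose, as
in~\citep{bastankhah}, that $\phi(s,a)$ is the mean of $\psi$ under the
$\gamma$-discounted occupancy measure started from $(s,a)$. By linearity,
\[
\phi(s,a)^\top\psi(g)=(1-\gamma)\,
\E\Big[\sum_{t\ge0}\gamma^t\,\psi(s_t)^\top\psi(g)\;\Big|\;s_0=s,\ a_0=a\Big].
\]
This is their Theorem~1: the actor treats $\psi(s)^\top\psi(g)$ as a reward. The
assumption plays no further role here.

\paragraph{Critic updates.}
Fix a unit vector $z=\psi(g)\in\R^d$ and a batch of $N\ge2$ pairs of free
embeddings $u_i=\phi(s_i,a_i)$ and $v_i=\psi(s_f^{(i)})$. Let $U,V\in\R^{N\times d}$
have rows $u_i,v_i$, and put $S=UV^\top$. The backward InfoNCE loss and its softmax
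matrix are
\[
\ell(S)=\sum_j\Big(\log\sum_i e^{S_{ij}}-S_{jj}\Big),
\qquad
P_{ij}=\frac{e^{S_{ij}}}{\sum_k e^{S_{kj}}}.
\]
Write $\nu$ for the map that scales every row to unit length. A gradient step of
size $\eta$ followed by normalization sends $X=(U,V)$ to
\begin{equation}\label{eq:update}
T(X)=\nu\big(U+\eta(I-P)V,\;\;V+\eta(I-P)^\top U\big),
\end{equation}
and we study $X^{t+1}=T(X^t)$. The forward loss exchanges the roles of $U$ and $V$.
Our hypotheses and conclusions are symmetric under this exchange, so it is enough
to treat the backward loss.

\paragraph{Initialization.}
For $|c|<1$ and $\sigma=\sqrt{1-c^2}$, let
\[
u_i^0=cz+\zeta_i,\qquad v_i^0=cz+\kappa_i .
\]
The start is \emph{Gaussian} if the $\zeta_i,\kappa_i$ are independent with law
$\mathcal N(0,\frac{\sigma^2}{d}I_d)$. It is \emph{orthogonal} if they have length
$\sigma$ and are orthogonal to $z$ and to one another. Our results hold whether or
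not a Gaussian start is normalized before the first update. They therefore also
cover normalized starts with any mean $bz$ and covariance $\frac{\tau^2}{d}I_d$,
$\tau>0$, by taking $c=b/\sqrt{b^2+\tau^2}$. The case $|c|=1$ must be excluded,
since there is then no noise and nothing moves.

\section{Normalized InfoNCE updates perform power iteration}\label{sec:theory}

Section~\ref{sec:mechanism} describes the mechanism and states the result.
Section~\ref{sec:noise} explains why random initialization does not change it. The
formal statement and complete proofs are in Appendix~\ref{app:theory}.

\subsection{The goal component is outgrown}\label{sec:mechanism}

Suppose all positive pairs have the same score, and so do all negative pairs. Then
$I-P$ is a multiple of the matrix that subtracts the batch mean, and before
normalization the update reads
\begin{equation}\label{eq:linear}
u_i\mapsto u_i+\lambda\Big(v_i-\frac1N\sum_j v_j\Big),\qquad
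v_i\mapsto v_i+\lambda\Big(u_i-\frac1N\sum_j u_j\Big),
\end{equation}
for some $\lambda\in[\eta/8,8\eta]$. This map fixes the two batch means. It
multiplies the sum of the centered $u_i$ and $v_i$ by $1+\lambda$, and their
difference by $1-\lambda$. The softmax affects the value of $\lambda$ but not this
splitting, so after repeated normalization only the centered sum survives. Positive
pairs align because their difference is outgrown. Goal similarity vanishes because
it is carried entirely by the means.

\begin{theorem}[Informal]\label{thm:informal}
Take any batch size $N\ge2$ and any learning rate $0<\eta\le1/50$. From a Gaussian
start in high dimension, with high probability, the embeddings converge to a
regular simplex with $u_i=v_i$ for all $i$. Up to an error that vanishes as
$d\to\infty$, uniformly in time, all embeddings have the same similarity to the
goal, and this similarity decays geometrically to zero.
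\end{theorem}

\subsection{Random initialization does not change the outcome}\label{sec:noise}

A Gaussian start in high dimension is close to an orthogonal one, so the two
trajectories stay close for any fixed number of steps. This alone is not enough.
The loss is invariant under rotations, so the simplex might slowly turn back toward
the goal afterwards. Lemma~\ref{lem:stable} excludes this: once the loss is nearly
minimal, the total distance that remains to be traveled is small.

The statement in~\citep{bastankhah} assumes $d\gg1$ and $N\gg1$ and writes its
conclusions as equalities. Ours displays the two quantities that are rounded to
zero there. Negative pairs end with inner product $-1/(N-1)$, and goal similarities
carry an arbitrarily small error $\varepsilon$. Letting $d\to\infty$ and then
$N\to\infty$ gives the original three claims. Proposition~\ref{prop:sharp} shows
that neither quantity can be replaced by zero at finite $d$ and $N$.

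\section{Conclusion}

The SGCRL critic removes goal similarity from unsuccessful states because its
gradient step leaves their shared component unchanged and amplifies the component
that identifies each positive pair. From an orthogonal start this description is
exact, and one formula yields alignment, the limiting simplex and the decay of
goal similarity.

\paragraph{Limitations.}
Like the original theorem, ours concerns free embeddings, a fixed batch and a fixed
goal embedding. The dimension must be large in terms of the other parameters,
including $N$, and we do not compute the threshold. The original argument also
needs $d>2N$, since it takes $2N+1$ vectors to be orthogonal. Neither argument
covers batches larger than the dimension.

\appendix
\section{Theoretical results}\label{app:theory}

\subsection{The update at a symmetric configuration}

Matrices carry the Frobenius inner product and norm. Let
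$\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$ be the centering projection. Let $\M$ be the
set of pairs $(U,V)$ with unit rows, and define the set of \emph{aligned simplices}
\[
\Sigma=\{(W,W):WW^\top=S^*\}\subset\M,\qquad S^*=\mu\Pi,\qquad \mu=\tfrac{N}{N-1}.
\]
The matrix $S^*$ has diagonal entries $1$ and off-diagonal entries $-1/(N-1)$.

Whenever all $|S_{ij}|\le1$, the bound $e^2<8$ gives
\begin{equation}\label{eq:Pbound}
\tfrac1{8N}\le P_{ij}\le\tfrac8N .
\end{equation}
On $\M$, each row therefore moves by at most $9\eta$ before normalization. So for
$\eta\le1/50$, which we assume throughout, $T$ is defined and continuous on a
neighborhood of $\M$.

Suppose also that $S$ is constant on its diagonal and constant off it. Then so is
$P$, and since the columns of $I-P$ sum to zero,
\begin{equation}\label{eq:center}
I-P=\rho\,\Pi,\qquad \rho=NP_{12}\in[\tfrac18,8].
\end{equation}
In this case Eq.~\ref{eq:update} is Eq.~\ref{eq:linear} with $\lambda=\eta\rho$,
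followed by normalization. In particular, every point of $\Sigma$ is fixed by $T$,
because $\Pi W=W$.

\subsection{The formal version of Theorem~\ref{thm:informal} and its proof}

\begin{theorem}[Normalized InfoNCE dynamics]\label{thm:main}
Fix $N\ge2$, $0<\eta\le1/50$ and $|c|<1$. There are numbers $c_t$, depending only
on $t,N,\eta,c$, with
\begin{equation}\label{eq:rate}
|c_t|\le\frac{2|c|}{\sqrt{1-c^2}}\,\Big(1+\frac\eta8\Big)^{-t},
\end{equation}
such that for every $\varepsilon>0$ the following hold from a Gaussian start, for
the backward or the forward loss, with probability tending to $1$ as $d\to\infty$.
\begin{enumerate}
\item For all $t$ and $i$, both $\ip{u_i^t}{z}$ and $\ip{v_i^t}{z}$ are within
$\varepsilon$ of $c_t$.
\item The iterates converge to a fixed point, at which $u_i^\infty=v_i^\infty$ for
all $i$ and $\ip{u_i^\infty}{v_j^\infty}=-\frac1{N-1}$ for all $i\ne j$.
\item For all $i$, $|\ip{u_i^\infty}{z}|=|\ip{v_i^\infty}{z}|\le\varepsilon$.
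\end{enumerate}
\end{theorem}

We first treat the setting in which the proof of~\citep{bastankhah} operates.

\begin{lemma}[Power iteration]\label{lem:exact}
From an orthogonal start, Claims 1--3 hold with $\varepsilon=0$, for numbers $c_t$
as in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $\bar u=cz+\bar\zeta$ and $\bar v=cz+\bar\kappa$ be the initial batch means,
which have equal length. Define $w_i$ and $y_i$ by
\[
w_i+y_i=\zeta_i-\bar\zeta,\qquad w_i-y_i=\kappa_i-\bar\kappa .
\]
The two families on the right each have Gram matrix $\sigma^2\Pi$. They are
orthogonal to each other and to $z,\bar\zeta,\bar\kappa$. Hence
\begin{equation}\label{eq:gram}
\ip{w_i}{w_j}=\ip{y_i}{y_j}=\tfrac{\sigma^2}{2}\Pi_{ij},\qquad
\ip{w_i}{y_j}=0,\qquad w_i,y_i\perp z,\bar u,\bar v .
\end{equation}
We claim that there are scalars $\alpha_t,\beta_t$ with
\begin{equation}\label{eq:solution}
u_i^t=\frac{\bar u+\alpha_tw_i+\beta_ty_i}{R_t},\qquad
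v_i^t=\frac{\bar v+\alpha_tw_i-\beta_ty_i}{R_t}.
\end{equation}
Here $R_t$ is the length of the numerators, which by Eq.~\ref{eq:gram} is the same
for all $2N$ of them, whatever the coefficients. The claim holds at $t=0$ with
$\alpha_0=\beta_0=1$. If it holds at $t$, then by Eq.~\ref{eq:gram} the score
$\ip{u_i^t}{v_j^t}$ depends only on whether $i=j$. So Eq.~\ref{eq:linear} applies
with some $\lambda_t\in[\eta/8,8\eta]\subset(0,1)$, and it gives the claim at $t+1$ with
\[
\alpha_{t+1}=(1+\lambda_t)\,\alpha_t,\qquad \beta_{t+1}=(1-\lambda_t)\,\beta_t .
\]
All these scalars are determined by $t,N,\eta,c$.

Thus $\alpha_t\ge(1+\eta/8)^t$ and $0<\beta_t\le1$. Eq.~\ref{eq:solution} gives
Claim~1 with $c_t=c/R_t$, and Eq.~\ref{eq:rate} follows from
$R_t\ge\alpha_t\|w_1\|\ge\alpha_t\sigma/2$. It also shows that $u_i^t$ and $v_i^t$
both tend to $w_i/\|w_i\|$. By Eq.~\ref{eq:gram}, these limits have Gram matrix
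$S^*$ and are orthogonal to $z$, which gives Claims~2 and~3.
\end{proof}

To pass to a Gaussian start we need one more fact. Write
$f(X)=\ell(UV^\top)-\ell(S^*)$, so that $f=0$ on $\Sigma$.

\begin{lemma}[No late drift]\label{lem:stable}
Let $d=2N+1$. For every $\varepsilon>0$ there is $\delta>0$ such that the iterates
from any $X\in\M$ with $f(X)<\delta$ stay within $\varepsilon$ of $X$ and converge
to a point of $\Sigma$.
\end{lemma}

\begin{proof}
Implied constants depend only on $N$. The gradient of $\ell$ is $P-I$, and its
second derivative in a direction $E$ is a sum of variances,
$\ell''[E]=\sum_j\min_{x\in\R}\sum_iP_{ij}(E_{ij}-x)^2$. When all $|S_{ij}|\le1$,
Eq.~\ref{eq:Pbound} gives
\begin{equation}\label{eq:hess}
\tfrac1{8N}\|\Pi E\|^2\le\ell''[E]\le\tfrac8N\|E\|^2 .
\end{equation}

\textbf{Step 1: the loss controls the distance to $\Sigma$.}
Let $X=(U,V)\in\M$ and $Z=\Pi U$. By Eq.~\ref{eq:center}, the linear term in the
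Taylor expansion of $\ell$ at $S^*$ is
\[
\rho\ip{\Pi}{S^*-S}=\rho\big(N-\ip ZV\big)
=\tfrac\rho2\big(\|U-Z\|^2+\|V-Z\|^2\big),
\]
where we used $\|U\|^2=\|V\|^2=N$ and $\ip UZ=\|Z\|^2$. Bounding the remainder by
Eq.~\ref{eq:hess},
\[
16f(X)\ge\|U-Z\|^2+\|V-Z\|^2+\tfrac1N\|ZV^\top-S^*\|^2 .
\]
So $f\ge0$ on $\M$, and $U-Z$, $V-Z$ and
$ZZ^\top-S^*=(ZV^\top-S^*)+Z(Z-V)^\top$ are all $O(\sqrt{f(X)})$. Since $Z=\Pi Z$,
there is a singular value decomposition $Z=\sum_{k=1}^{N-1}r_kp_kq_k^\top$ with
$\sum_kp_kp_k^\top=\Pi$. The matrix $W=\sqrt\mu\sum_kp_kq_k^\top$ satisfies
$WW^\top=S^*$ and, as $\mu\ge1$,
\[
\|Z-W\|^2=\sum_k(r_k-\sqrt\mu)^2\le\sum_k(r_k^2-\mu)^2=\|ZZ^\top-S^*\|^2 .
\]
Hence $X^*=(W,W)\in\Sigma$ satisfies $\|X-X^*\|^2\le Kf(X)$ for a constant $K=K(N)$.

\textbf{Step 2: an update competes with every other move.}
On the convex hull of $\M$, the second derivative of $f$ in a direction $H=(A,B)$ is
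\[
\ell''[AV^\top+UB^\top]+2\ip{A}{(P-I)B}.
\]
We have $\|AV^\top+UB^\top\|^2\le2N\|H\|^2$ and $\|P\|\le8$, so its absolute value
is at most $(16+9)\|H\|^2\le\|H\|^2/(2\eta)$. For $X,Y\in\M$, the quadratic
\[
m(Y)=f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac1{2\eta}\|Y-X\|^2
\]
therefore exceeds $f(Y)$ by between $\frac1{4\eta}\|Y-X\|^2$ and
$\frac3{4\eta}\|Y-X\|^2$. Now $T(X)$ is the point of $\M$ nearest to
$X-\eta\nabla f(X)$, so it minimizes $m$ on $\M$. Thus
\begin{equation}\label{eq:compete}
f(T(X))+\tfrac1{4\eta}\|T(X)-X\|^2\le f(Y)+\tfrac1\eta\|Y-X\|^2
\qquad\text{for all }Y\in\M .
\end{equation}

\textbf{Step 3: the steps shrink geometrically.}
Let $f(X)$ be small, and put $H=X-X^*$, $\theta=(1+4K/\eta)^{-1}$ and
$Y=\nu(X-\theta H)$. Since $Y$ is at least as close to $X-\theta H$ as $X$ is,
$\|Y-X\|\le2\theta\|H\|$. The function $f\circ\nu$ is smooth and nonnegative near
the compact set $\M$ and vanishes at $X^*$, so its Taylor expansion at $X^*$ starts
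with the quadratic term. Evaluating it at $X^*+H$ and $X^*+(1-\theta)H$ gives
$f(Y)=(1-\theta)^2f(X)+O(\|H\|^3)$. By Eq.~\ref{eq:compete} and Step~1,
\[
f(T(X))\le\Big((1-\theta)^2+\frac{4K\theta^2}{\eta}\Big)f(X)+O\big(f(X)^{3/2}\big)
=(1-\theta)f(X)+O\big(f(X)^{3/2}\big).
\]
So if $\delta$ is small and $f(X)<\delta$, then by induction the iterates from $X$
satisfy $f(X^t)\le(1-\theta/2)^t\delta$. Eq.~\ref{eq:compete} with $X=Y=X^t$ now gives
\[
\|X^{t+1}-X^t\|\le\sqrt{4\eta\delta}\,(1-\theta/2)^{t/2}.
\]
These lengths sum to less than $\varepsilon$ when $\delta$ is small. The iterates
thus converge, and their limit has $f=0$, so it lies in $\Sigma$ by Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d>2N$, the vectors $z,\zeta_1,\dots,\zeta_N,\kappa_1,\dots,\kappa_N$ are almost
surely linearly independent. The updates stay in their span and commute with
isometries. We may therefore use Gram--Schmidt coordinates on the span and work in
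the fixed space $\R^{2N+1}$, with $z$ as first basis vector. By the law of large
numbers, the Gram matrix of these vectors tends in probability to
$\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$ as $d\to\infty$. The coordinates are
continuous functions of the Gram matrix, so $X^0$ tends in probability to a fixed
orthogonal start $\tilde X^0$, and so does $\nu(X^0)$.

Let $\tilde X^t$ be the iterates from $\tilde X^0$, and take $\delta$ from
Lemma~\ref{lem:stable} for $\varepsilon/3$. By Lemma~\ref{lem:exact}, there is
$t_0\ge1$ with $f(\tilde X^{t_0})<\delta$. By continuity of $T$ and $f$, with
probability tending to $1$,
\[
f(X^{t_0})<\delta\qquad\text{and}\qquad
\|X^t-\tilde X^t\|\le\varepsilon/3\quad\text{for all }t\le t_0 .
\]
On this event, Lemma~\ref{lem:stable} shows that $X^t$ converges to a point of
$\Sigma$, which is Claim~2. It also shows that each trajectory stays within
$\varepsilon/3$ of its position at time $t_0$. Hence
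$\|X^t-\tilde X^t\|\le\varepsilon$ for all $t$, and Claims~1 and~3 follow from
Lemma~\ref{lem:exact}.
\end{proof}

\subsection{The error terms cannot be removed}

The next result is not used above. It shows that the equalities
in~\citep{bastankhah} fail if they are read literally at finite $N$ and $d$.

\begin{proposition}\label{prop:sharp}
Let $N,d\ge2$ and $|c|<1$.
\begin{enumerate}
\item No fixed point in $\M$ has $u_i=v_i$ for all $i$ and $\ip{u_i}{v_j}=0$ for all
$i\ne j$.
\item From a Gaussian start, almost surely $\ip{u_1^0}{z}\ne\ip{u_2^0}{z}$, and
$\ip{u_1^t}{z}$ does not tend to $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case the $u_i$ are orthonormal, and Eq.~\ref{eq:linear} gives $u_1$ the
nonzero component $-\lambda/N$ along $u_2$. So the point is not fixed.

In the second case, the two initial similarities are independent and have no atoms,
so they differ almost surely. For any trajectory, let $\mathcal E$ be the set of
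unit vectors $x$ with $\ip{u_1^t}{x}\to0$, taken to be empty if some update is
undefined. This set is orthogonal to any limit point of the unit vectors $u_1^t$,
so it has measure zero in the sphere. If the mean $cz$ is removed from the initial
law, that law is rotation invariant. Then $\Pr(x\in\mathcal E)$ does not depend on
$x$, and it equals $0$ by Fubini's theorem. Shifting the mean of a nondegenerate
Gaussian preserves its null sets, so $\Pr(z\in\mathcal E)=0$ for the actual start
as well.
\end{proof}

\end{document}
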